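# On the optimal number of evaluations for split feasibility problems with many nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m$ split or fixed point constraints given by nonexpansive mappings on Hilbert spaces, with a common solution within a known distance $R$ of a given point. We give a randomized method that makes every residual at most $\varepsilon$ with $O(m(R/\varepsilon)^{2/3}+\sqrt m\,(R/\varepsilon)^2)$ expected evaluations, up to powers of $\log m$. If $m\ge (R/\varepsilon)^{8/3+\theta}$ for a fixed $\theta>0$, the count is $O(m(R/\varepsilon)^{2/3})$ with no logarithm, and in infinite dimensions this order is optimal among all randomized methods. For such $m$, the same order suffices for a variational inequality over the constraints, if its operator is strongly monotone, is Lipschitz continuous and has a known zero. This yields a strongly convergent method for a split inclusion problem with infinitely many fixed point constraints. Only evaluations of the constraints are counted.

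**MSC:** 47H09; 47J25; 65K15; 90C60

**Keywords:** Common fixed point; Nonexpansive mapping; Oracle complexity; Split inclusion; Variational inequality

## 1 Introduction-preliminaries

All spaces below are real Hilbert spaces, and $\operatorname{Proj}_C$ denotes the metric projection onto a closed convex set $C$.

The split feasibility problem of Censor and Elfving [5] asks for a point of one convex set whose image under a bounded linear operator $A$ lies in another. When the sets are the zero sets of maximal monotone operators $N$ and $M$, it becomes the split inclusion problem $0\in Nx$, $0\in M(Ax)$; see [3]. Write $\operatorname{SIP}(M,N)$ for its solution set.

Kutbi, Latif and Qin [8] added infinitely many nonexpansive mappings $S_i$. For a strongly monotone Lipschitz operator $F$, they studied the problem

$$
\text{find }\widetilde x\in\Omega_\infty:=\operatorname{SIP}(M,N)\cap\bigcap_{i\ge1}\operatorname{Fix}(S_i)\quad\text{with}\quad\langle F\widetilde x,\widetilde x-p\rangle\le0\quad\forall p\in\Omega_\infty. \tag{1.1}
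$$

They obtained strong convergence, without projecting onto the constraint sets, by combining Yamada's descent method [15] with the $W$-mappings of [12]. Their $n$th step evaluates all of $S_1,\dots,S_n$, and they give no bound on the number of steps. We ask how often the members of a large family really have to be evaluated.

We put all constraints in one form. For $1\le i\le m$, let $A_i:H\to H_i$ be linear with $\|A_i\|\le1$, and let $T_i:H_i\to H_i$ be nonexpansive. Set

$$
E_i=(I-T_i)A_i,\qquad \Omega=\{x\in H:E_1x=0,\dots,E_mx=0\}.
$$

The constraints in (1.1) are of this type. Indeed, for $A\ne0$, $\lambda>0$ and $\operatorname{Res}^N_\lambda=(I+\lambda N)^{-1}$, take

$$
E_1=I-\operatorname{Res}^N_\lambda,\qquad E_2=\|A\|^{-1}(I-\operatorname{Res}^M_\lambda)A,\qquad E_{i+2}=I-S_i. \tag{1.2}
$$

Here $A_2=A/\|A\|$ and $T_2v=\|A\|^{-1}\operatorname{Res}^M_\lambda(\|A\|v)$.

An *evaluation* takes an index $i$ and a point $q$, and returns $E_iq$ and $A_i^*E_iq$. A *randomized method* chooses its evaluations and its output as measurable functions of a random seed and the earlier answers. It is given $u$ and $R$ with $\operatorname{dist}(u,\Omega)\le R$, and it seeks an *$\varepsilon$-solution*, that is, a point $x$ with

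$$
\max_{i\le m}\|E_ix\|\le\varepsilon .
$$

We write $\rho=R/\varepsilon$.

For one fixed point constraint, Halpern's iteration needs $O(\rho)$ evaluations [9], which is optimal among deterministic methods [11]. For $m$ constraints, repeatedly finding and correcting a violated one takes $O(m\rho^2)$ evaluations, by the usual Fejér argument. We know of no better published order for general nonexpansive mappings. Results on finite sums, such as [16], concern the residual of an averaged operator, in which the individual residuals can cancel.

The closest earlier work is by Carmon, Jambulapati, Jin and Sidford [4]. They minimize the maximum of $m$ convex $1$-Lipschitz functions with $O(m\rho^{2/3}+\rho^{8/3})$ evaluations, up to logarithms, and they show that the first term is necessary. Their method applies when the $T_i$ are projections, since the residuals are then convex.

General residuals are far from convex. For $0<t\le1$, the assignment

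$$
(\pm1,0)\mapsto(\pm(1-t),0),\qquad(0,0)\mapsto(0,\sqrt t)
$$

extends to a nonexpansive mapping of $\mathbb R^2$ by Kirszbraun's theorem. Its residual is $t$ at two points and $\sqrt t$ at their midpoint.

We prove that the exponent $2/3$ nevertheless holds for all nonexpansive mappings. For $m\ge\rho^{8/3+\theta}$ and infinite-dimensional $H$, the optimal expected count is of exact order $m\rho^{2/3}$ (Corollary 2.1). A large family thus costs less per member than Halpern's iteration spends on a single mapping. Theorem 2.3 and Corollary 2.2 carry the upper bound over to (1.1).

The exponent has an elementary explanation for convex sets. Let $y_t$ be the projection of $u$ onto the intersection of those sets that miss one of $y_1,\dots,y_{t-1}$. Then each set misses at most one $y_t$, and $\sum_t\|y_{t+1}-y_t\|^2\le R^2$. Among the first $2K$ points, choose $K$ with $\|y_{t+1}-y_t\|\le R/\sqrt K$. Their mean is within $RK^{-3/2}$ of every set, because the one offending point can be replaced by its successor.

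Two obstacles remain. First, too many constraints may be violated for all of them to be enforced. We handle this by sampling and reweighting, an idea due to Clarkson [6], together with projections onto outer approximations in the manner of Haugazeau [1, 7]. Second, the residuals are not convex. We therefore evaluate each constraint at a slightly displaced point, so that its residual vectors cancel on every dyadic time scale. These displacements resemble Dykstra's corrections [2].

We now collect the tools. Nonexpansiveness of $T_i$ gives

$$
\langle A_i^*(E_ix-E_iz),x-z\rangle\ge\tfrac12\|E_ix-E_iz\|^2,\qquad x,z\in H. \tag{1.3}
$$

If $y=\operatorname{Proj}_Pu$ and $p\in P$, then

$$
\langle u-y,p-y\rangle\le0,\qquad \|p-y\|^2\le\|p-u\|^2-\|y-u\|^2. \tag{1.4}
$$

**Lemma 1.1** *Suppose that $\Omega\neq\emptyset$. For $y,e\in H$, put $q=y-e$, $b=E_iq$, $a=A_i^*b$ and*

$$
\Gamma=\{z\in H:\langle a,z-q\rangle+\tfrac12\|b\|^2\le0\},\qquad h=\operatorname{dist}(y,\Gamma).
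$$

*Then $\Omega\subset\Gamma$ and $\langle a,e\rangle+\frac14\|b\|^2\le h^2$.*

*Proof* The inclusion follows from (1.3). With $z=\operatorname{Proj}_\Gamma y$, and since $\|a\|\le\|b\|$,

$$
\langle a,e\rangle+\tfrac12\|b\|^2\le\langle a,y-z\rangle\le h\|b\|\le h^2+\tfrac14\|b\|^2.\qquad\square
$$

Let $K\ge2$ be a power of two, and let $\ell=1+\log_2K$. Let $\mathcal D$ consist of $\{1,\dots,K\}$ and all blocks obtained from it by repeated halving. Each index lies in exactly $\ell$ blocks. For $a_1,\dots,a_K\in H$, define

$$
V_I=\sum_{t\in I}a_t,\qquad \mathcal V=\Big(\sum_{I\in\mathcal D}\|V_I\|^2\Big)^{1/2},\qquad e_t=\frac1{4\ell}\sum_{\substack{I\in\mathcal D\\ t\in I}}\ \sum_{\substack{j\in I\\ j<t}}a_j. \tag{1.5}
$$

The vector $e_t$ depends only on $a_1,\dots,a_{t-1}$.

**Lemma 1.2** *With this notation, the following hold.*

1. $\displaystyle\sum_t\langle a_t,e_t\rangle=\frac{\mathcal V^2}{8\ell}-\frac18\sum_t\|a_t\|^2$.
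2. $\|e_t\|\le\sqrt\ell\,\mathcal V/4$ *for every $t$.*
3. *Let $v_1,\dots,v_K\in H$ have mean $\bar v$. Suppose that $\|v_t-v_j\|^2\le c_t-c_j$ for $j<t$, where $c_K-c_1\le D^2$ and $D\ge0$. Then*
$$
\sum_t\langle a_t,v_t-\bar v\rangle\le\mathcal VD\sqrt{\ell/2}.
$$

*Proof* For (1), sum over $I\in\mathcal D$ the identity

$$
2\sum_{j,t\in I,\ j<t}\langle a_j,a_t\rangle=\|V_I\|^2-\sum_{t\in I}\|a_t\|^2.
$$

For (2), an initial segment of a block is a disjoint union of at most $\ell$ blocks. Hence each inner sum in (1.5) has norm at most $\sqrt\ell\,\mathcal V$.

For (3), let $v_I$ be the mean of the $v_t$ over $I$, and let $\widehat I$ be the parent of $I$. Telescoping along the blocks that contain $t$ gives

$$
\sum_t\langle a_t,v_t-\bar v\rangle=\sum_{I\ne\{1,\dots,K\}}\langle V_I,v_I-v_{\widehat I}\rangle .
$$

If $I,I'$ are the halves of $J$, then

$$
\|v_I-v_J\|^2+\|v_{I'}-v_J\|^2=\tfrac12\|v_I-v_{I'}\|^2\le\tfrac12(c_{\max J}-c_{\min J}).
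$$

The right sides sum to at most $D^2/2$ over the blocks $J$ of any one size. The Cauchy–Schwarz inequality finishes the proof. $\square$

## 2 Main results

Below, $C$ denotes absolute constants. For an integer $k$ with $1\le k\le\log_2(2m)$, put

$$
\Phi_k(m,\rho)=m(k\rho)^{2/3}+m^{1/2+1/k}\rho^2\log^4(2m).
$$

For the largest admissible $k$, the factor $m^{1/k}$ is at most $2$.

Let $Z\subset H$ be a known closed convex set with $\operatorname{dist}(u,\Omega\cap Z)\le R$. We only need $Z=H$ and balls. For $0<\varepsilon\le R$, set

$$
\eta=\frac\varepsilon8,\qquad r=\min\Big\{\frac R\eta,\sqrt m\Big\},\qquad D=r\eta,\qquad s=\max\Big\{r^{2/3},\frac{r^2}{\sqrt m}\Big\}.
$$

Then $1\le s\le r$ and $D\le R$. Let $K$ be the least power of two with $K\ge2k^{2/3}s$, and set

$$
\ell=1+\log_2K,\qquad\delta=\frac{\eta s}{r\ell\sqrt k},\qquad\beta=(2m)^{1/k}-1\ge1,\qquad\nu=\frac{2\beta D^2}{\delta^2}.
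$$

**The method.** We keep a closed convex set $P$, initially $Z$, and the point $y=\operatorname{Proj}_Pu$. We call $\|y-u\|^2$ the *energy*.

The method makes a series of *attempts*, each consisting of *rounds*. At the start of an attempt, the weights $w_1,\dots,w_m$ are set to $1$ and all records are erased, but $P$ is kept. When $t-1$ rounds of the attempt have been accepted, constraint $i$ has its own recorded vectors $a_1,\dots,a_{t-1}$. Its *offset* is the vector $e_t$ that (1.5) assigns to them.

To *probe* $i$ is to compute $q,b,a,\Gamma,h$ of Lemma 1.1 from the current $y$ and the offset of $i$. This costs one evaluation. We call $y$ the *base* and $h$ the *depth* of the probe. To *cut* is to replace $P$ by $P\cap\Gamma$ and update $y$.

A round has five parts.

**(a) Sampling.** Toss a coin. With probability $1/(\nu+1)$, go to (b). Otherwise draw $i$ with probability $w_i/\sum_jw_j$, probe $i$, cut, and repeat (a).

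**(b) Scan.** Call the current $y$ the *scan point*. Probe every $i$ without cutting, and let $h_i$ be the depth. Multiply $w_i$ by $1+\beta\min\{h_i^2/\delta^2,1\}$.

**(c) Repair.** Take in turn each $i$ with $h_i>\delta$. Probe $i$, and as long as the depth exceeds $\delta$, cut and probe $i$ again.

**(d) Record.** If the energy rose by at most $D^2/K$ during (c), accept the round, and record its scan point and the last probe of each constraint. Otherwise reject the round. The changes to $P$ and to the weights are kept in both cases.

**(e) Test.** Start a new attempt if $\sum_iw_i>2m$, or if the energy has risen by more than $D^2$ during this attempt. Otherwise, if this attempt has $K$ accepted rounds, stop and return the mean $x$ of their scan points. In the remaining case, begin another round.

**Theorem 2.1** *Suppose that $\operatorname{dist}(u,\Omega\cap Z)\le R$, $0<\varepsilon\le R$, and $k$ is an integer with $1\le k\le\log_2(2m)$. The method stops almost surely, and its expected number of evaluations is at most $C\Phi_k(m,R/\varepsilon)$. Its output $x\in Z$ is always an $\varepsilon$-solution and satisfies*

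$$
\langle u-x,p-x\rangle\le0\qquad\forall p\in\Omega\cap Z. \tag{2.1}
$$

*Moreover, for every $i$ and every $z$ with $\|z-x\|\le\min\{R,\varepsilon\sqrt m/8\}$,*

$$
8\langle A_i^*E_iz,x-z\rangle+\|E_iz\|^2\le\varepsilon^2. \tag{2.2}
$$

*Proof* We argue in four steps.

Step 1. We record the properties of the energy.

By Lemma 1.1, the set $P$ always contains $\Omega\cap Z$. Hence the energy is nondecreasing and at most $R^2$. If $y'$ is a later value of $y$, then (1.4) gives

$$
\|y'-y\|^2\le\|y'-u\|^2-\|y-u\|^2. \tag{2.3}
$$

In particular, a cut of depth $h$ raises the energy by at least $h^2$. So there are at most $R^2/\delta^2$ repair cuts in the whole run.

Every scan point lies in $Z$ and satisfies (2.1), by (1.4). The left side of (2.1) is convex in $x$, so the output has both properties.

Step 2. We bound the expected number of evaluations.

Just before the $n$th coin toss of the run, put

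$$
\sigma_n=\frac{\sum_iw_ih_i^2}{\sum_iw_i},
$$

where $h_i$ is the depth that a probe of $i$ would have at that moment. Put $\sigma_n=0$ if there is no $n$th toss. Given the past, sampling at this toss raises the energy by at least $\nu\sigma_n/(\nu+1)$ in expectation. The toss starts a scan with probability $1/(\nu+1)$. Therefore

$$
\mathbb E\sum_{n\text{ starts a scan}}\sigma_n=\frac1{\nu+1}\sum_n\mathbb E\sigma_n\le\frac{R^2}\nu. \tag{2.4}
$$

A scan started by toss $n$ multiplies the total weight by at most $\exp(\beta\sigma_n/\delta^2)$. If an attempt reaches total weight above $2m$, its scans thus contribute more than $\delta^2/(2\beta)$ to the sum in (2.4). The expected number of such attempts is at most $2\beta R^2/(\nu\delta^2)=R^2/D^2$.

At most $R^2/D^2$ attempts are abandoned because of the energy, and at most $KR^2/D^2$ rounds are rejected. Each attempt has at most $K$ accepted rounds. The expected number of rounds is therefore at most

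$$
K\Big(1+\frac{2R^2}{D^2}\Big)+\frac{KR^2}{D^2}\le\frac{4KR^2}{D^2}.
$$

Each round ends almost surely, so the method stops almost surely.

Given its past, a round makes $\nu$ sampling probes in expectation. It also makes $m$ scan probes and at most $m$ repair probes that are not followed by a cut. Since $R^2/\delta^2\le\nu KR^2/D^2$, the expected number of evaluations is at most

$$
5(2m+\nu)K\frac{R^2}{D^2}=5(2m+\nu)\frac K{r^2}\Big(\frac R\eta\Big)^2. \tag{2.5}
$$

From $K\le4k^{2/3}s$, $\nu=2\beta k\ell^2r^4/s^2$ and the definition of $s$, we get

$$
\frac{mK}{r^2}\le4k^{2/3}\big(mr^{-4/3}+\sqrt m\big),\qquad\frac{\nu K}{r^2}\le8\beta k^{5/3}\ell^2\sqrt m .
$$

Here $mr^{-4/3}$ equals $m(R/\eta)^{-4/3}$ or $m^{1/3}$. Also $\beta\le2m^{1/k}$ and $k,\ell\le C\log(2m)$. Thus (2.5) is at most $C\Phi_k(m,R/\varepsilon)$.

Step 3. We estimate the records of the final attempt.

Fix $i$. For $1\le t\le K$, let $v_t$ be the base of the probe of $i$ recorded in the $t$th accepted round. Let $e_t$, $q_t=v_t-e_t$, $b_t$ and $a_t$ be its other data, and let $\widehat h_t$ be its depth. A bar denotes a mean over $t$.

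At the end $w_i\le2m=(1+\beta)^k$. Since $1+\beta\xi\ge(1+\beta)^\xi$ for $\xi\in[0,1]$, the scans of the final attempt satisfy

$$
\sum_{\text{scans}}\min\{h_i^2/\delta^2,1\}\le k.
$$

So $i$ is repaired in at most $k$ rounds. In each accepted round the recorded depth is at most $\min\{h_i,\delta\}$, whence $\sum_t\widehat h_t^2\le k\delta^2$.

If $i$ is not repaired in an accepted round, its recorded base is the scan point. Otherwise the two are within $D/\sqrt K$ of each other, by (d) and (2.3). As $K^{3/2}\ge2kr$,

$$
\|\bar v-x\|\le kDK^{-3/2}\le\eta/2. \tag{2.6}
$$

Now sum the inequality of Lemma 1.1 over $t$. Using Lemma 1.2(1) and $\|a_t\|\le\|b_t\|$, we find

$$
\frac{\mathcal V^2}{8\ell}+\frac18\sum_t\|b_t\|^2\le k\delta^2=\frac{\eta^2s^2}{r^2\ell^2}.
$$

In particular, $\mathcal V\le\sqrt{8/\ell}\,\eta s/r$. Recall that $\ell\ge2$, $s\le r$ and $K\ge2s\ge2$. With Lemma 1.2(1) and (2), these give

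$$
\frac1K\sum_t\|b_t\|^2\le\eta^2,\qquad-\frac1K\sum_t\langle a_t,e_t\rangle\le\frac{\eta^2}8,\qquad\|\bar a\|\le\frac\eta r,\qquad\|e_t\|\le\eta. \tag{2.7}
$$

By (2.3) and (e), Lemma 1.2(3) applies with $c_t=\|v_t-u\|^2$. Hence

$$
\frac1K\sum_t\langle a_t,v_t-\bar v\rangle\le\frac{2\eta sD}{rK}\le\eta^2. \tag{2.8}
$$

Step 4. We prove (2.2).

Let $\|z-x\|\le D=\min\{R,\varepsilon\sqrt m/8\}$, and put $g=A_i^*E_iz$. By (1.3),

$$
\langle a_t-g,q_t-z\rangle\ge\tfrac12\|b_t-E_iz\|^2\ge\tfrac14\|E_iz\|^2-\tfrac12\|b_t\|^2.
$$

Average over $t$, and write $q_t-z=(v_t-\bar v)+(\bar v-z)-e_t$. Then (2.6)–(2.8) give

$$
\langle g,\bar q-z\rangle+\tfrac14\|E_iz\|^2\le\eta^2+\frac\eta r\Big(D+\frac\eta2\Big)+\frac{\eta^2}8+\frac{\eta^2}2\le\frac72\eta^2 .
$$

Also $\|\bar q-x\|\le3\eta/2$, so

$$
\langle g,x-\bar q\rangle\le\tfrac32\eta\|E_iz\|\le\tfrac18\|E_iz\|^2+\tfrac92\eta^2.
$$

Adding these inequalities and multiplying by $8$ gives (2.2), since $64\eta^2=\varepsilon^2$. Taking $z=x$ shows that $x$ is an $\varepsilon$-solution. $\square$

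Next we show that the first term of $\Phi_k$ has the right order. The proof adapts to projections the chain with hidden indices from [4], and it hides directions by a random rotation as in [14].

**Theorem 2.2** *Let $H$ be infinite-dimensional, $R\ge2\varepsilon$, $n=\lfloor(R/(2\varepsilon))^{2/3}\rfloor$ and $m\ge2n$. For every randomized method that makes at most $mn/32$ evaluations, there is an instance with $\operatorname{dist}(u,\Omega)\le R$ on which it fails to return an $\varepsilon$-solution with probability at least $3/5$. In this instance every $A_i$ is the identity and every $T_i$ is a metric projection.*

*Proof* We may take $u=0$. Let $B$ be the closed ball of radius $R$ about $0$, and write $x'=\operatorname{Proj}_Bx$.

Step 1. We construct a random instance.

Let $v_1,\dots,v_n$ be a uniformly random orthonormal system in a subspace of large finite dimension $d$. Independently, let $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$ be a uniformly random injection. Define

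$$
G_1=\{z\in B:\langle v_1,z\rangle\ge2n\varepsilon\},\qquad G_j=\{z\in B:\langle v_j-v_{j-1},z\rangle\ge-\varepsilon/2\}\quad(2\le j\le n).
$$

Put $T_{\pi(j)}=\operatorname{Proj}_{G_j}$, and put $T_i=\operatorname{Proj}_B$ for all other $i$. The point $2n\varepsilon\sum_jv_j$ has norm $2n^{3/2}\varepsilon\le R$ and lies in every $G_j$.

If $x$ is an $\varepsilon$-solution, then $x'$ is within $\varepsilon$ of every $G_j$. Hence $\langle v_1,x'\rangle\ge(2n-1)\varepsilon$, and $\langle v_j-v_{j-1},x'\rangle\ge-2\varepsilon$ for $j\ge2$. Summing gives

$$
\langle v_n,x'\rangle\ge\varepsilon. \tag{2.9}
$$

Step 2. We run the method against a modified oracle.

This oracle keeps a *level* $l$, initially $0$. When $l<n$ and the index $\pi(l+1)$ is queried, it first raises $l$ by one. It then answers with $\operatorname{Proj}_{G_j}$ if the queried index is $\pi(j)$ for some $j\le l$, and with $\operatorname{Proj}_B$ otherwise.

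Fix $l<n$, and condition on the seed, on all the $v_j$, and on $\pi(1),\dots,\pi(l)$. These data determine whether level $l$ is reached. They also determine the list of queries that the method follows until it leaves that level. The index $\pi(l+1)$ is uniform on at least $m/2$ indices. So the probability that level $l$ is reached and then left within $m/8$ queries is at most $1/4$.

To reach level $n$ within $mn/32$ queries, the method must leave at least $3n/4$ levels this quickly. By Markov's inequality, this has probability at most $1/3$.

Step 3. We compare the two oracles.

In the modified run, call a query point or output $x$ chosen at level $l$ *lucky* if $|\langle v_j,x'\rangle|>\varepsilon/4$ for some $j>l$.

Consider the event that the $t$th point is chosen at level $l$. This event, and the point on it, are determined by the seed, $\pi$ and $v_1,\dots,v_l$. Given these data, each $v_j$ with $j>l$ is uniform on the unit sphere of a space of dimension $d-l$. By Chebyshev's inequality, the probability that some point is lucky is at most

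$$
\Big(\frac{mn}{32}+1\Big)\frac{16nR^2}{\varepsilon^2(d-n)}.
$$

Choose $d$ so that this is at most $1/15$.

The two oracles can disagree only on a query $(\pi(j),x)$ chosen at a level $l\le j-2$. If $x$ is not lucky, then $x'\in G_j$, so $\operatorname{Proj}_{G_j}x=x'$ and they agree there too.

Thus, with probability at least $1-\frac13-\frac1{15}=\frac35$, the two runs coincide, end below level $n$, and return a point violating (2.9). Averaging gives a fixed instance on which the failure probability is at least $3/5$. $\square$

**Corollary 2.1** *Let $H$ be infinite-dimensional, $\theta>0$, $\rho=R/\varepsilon\ge2$ and $m\ge\rho^{8/3+\theta}$. Let $\mathcal N(m,\rho)$ be the infimum of the worst-case expected number of evaluations over all randomized methods that almost surely return an $\varepsilon$-solution. Then*

$$
c\,m\rho^{2/3}\le\mathcal N(m,\rho)\le C_\theta\,m\rho^{2/3},
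$$

*where $c>0$ is absolute and $C_\theta$ depends only on $\theta$.*

*Proof* Let $n$ be as in Theorem 2.2, so that $m\ge2n$. Suppose that a method has expected count at most $mn/64$ on every instance. Stopped after $\lfloor mn/32\rfloor$ evaluations, it fails with probability at most $1/2$. This contradicts Theorem 2.2 and proves the lower bound.

For the upper bound, fix $k$ with $\frac1k<\frac12-\frac4{8+3\theta}$. If $m\ge2^k$, this $k$ is admissible. Since $\rho^{4/3}\le m^{4/(8+3\theta)}$, the second term of $\Phi_k$ is then at most $C_\theta m\rho^{2/3}$. If $m<2^k$, both $m$ and $\rho$ are bounded in terms of $\theta$, and we use $\Phi_1$. Thus

$$
\min_k\Phi_k(m,\rho)\le C_\theta\,m\rho^{2/3}\qquad\text{for }\rho\ge1,\ m\ge\rho^{8/3+\theta}. \tag{2.10}
$$

Now apply Theorem 2.1 with $Z=H$. $\square$

We turn to the variational inequality. We use Tseng's step [13] with geometric averaging weights, as in [10], and replace each projection by the output of Theorem 2.1. Inequality (2.2) is affine in $x$, so it survives the averaging. Early steps have small weights and can be computed coarsely, which avoids a logarithmic loss.

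**Theorem 2.3** *Let $F:H\to H$ be $\tau$-strongly monotone and $L$-Lipschitz continuous, and put $\kappa=L/\tau$. Suppose that the zero $u$ of $F$ is given, and that the closed ball $B$ of radius $R$ about $u$ meets $\Omega$. Let $\rho=R/\varepsilon\ge1$ and $m\ge\rho^2$. Then a randomized method almost surely returns an $\varepsilon$-solution $x\in B$ with*

$$
\langle Fp,x-p\rangle+\frac\tau2\|x-p\|^2\le0\qquad\forall p\in\Omega\cap B. \tag{2.11}
$$

*It evaluates $F$ at most $C\kappa\log(2\rho)$ times, and it makes at most $C\kappa\min_k\Phi_k(m,\rho)$ constraint evaluations in expectation. If $m\ge\rho^{8/3+\theta}$, the latter count is at most $C_\theta\kappa m\rho^{2/3}$.*

Inequality (2.11) is a strengthened Minty form of the variational inequality, and it has no error term. Only the constraints are satisfied approximately.

*Proof* List each constraint $64^2$ times. This changes the bound by an absolute factor and lets us assume that $m\ge(64\rho)^2$. Put

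$$
\mu=\frac1{2L},\qquad\gamma=1-\frac{\mu\tau}2=1-\frac1{4\kappa},\qquad\varepsilon_0=\frac\varepsilon4.
$$

Let $J\ge1$ be the least integer with $\gamma^J\le\varepsilon_0^2/R^2$. For $1\le j\le J$, put $\varepsilon_j=\varepsilon_0\gamma^{-(J-j)/4}$, so that $\varepsilon_0\le\varepsilon_j\le R$.

Step 1. We define the iteration and count its cost.

Let $x_1=u$. Given $x_j\in B$, we have $\|Fx_j\|\le LR$. Hence $u_j=x_j-\mu Fx_j$ lies within $3R$ of $\Omega\cap B$. Apply Theorem 2.1 with the point $u_j$, the set $Z=B$, radius $3R$ and tolerance $\varepsilon_j$. Call the output $z_j$, and set

$$
x_{j+1}=\operatorname{Proj}_B\big(z_j-\mu(Fz_j-Fx_j)\big).
$$

With $z_0=u$, return the convex combination $x=\sum_{j=0}^J\omega_jz_j$, where

$$
\omega_0=\frac{\gamma^J}{2-\gamma^J},\qquad\omega_j=\frac{2(1-\gamma)\gamma^{J-j}}{2-\gamma^J}\quad(1\le j\le J).
$$

We have $J\le C\kappa\log(2\rho)$ and

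$$
\Phi_k(m,3R/\varepsilon_j)\le C\gamma^{(J-j)/6}\Phi_k(m,\rho).
$$

Summing over $j$, and using (2.10) for the last claim, gives the stated counts.

Step 2. We prove (2.11).

Fix $p\in\Omega\cap B$, and let $\psi(z)=\langle Fp,z-p\rangle+\frac\tau2\|z-p\|^2$. This function is convex. Strong monotonicity gives

$$
\langle Fz,z-p\rangle\ge\psi(z)+\frac\tau2\|z-p\|^2. \tag{2.12}
$$

By (2.1), $\langle z_j-x_j+\mu Fx_j,z_j-p\rangle\le0$. Expanding the square, we obtain

$$
\begin{aligned}
\|x_{j+1}-p\|^2&\le\|x_j-p\|^2-\|x_j-z_j\|^2+\mu^2\|Fz_j-Fx_j\|^2-2\mu\langle Fz_j,z_j-p\rangle\\
&\le\|x_j-p\|^2-\tfrac34\|x_j-z_j\|^2-\mu\tau\|z_j-p\|^2-2\mu\psi(z_j)\\
&\le\gamma\|x_j-p\|^2-2\mu\psi(z_j).
\end{aligned}
$$

The last line uses $\mu\tau\le\frac12$. Iterating, and then applying (2.12) at $u$, we get

$$
2\mu\sum_{j=1}^J\gamma^{J-j}\psi(z_j)\le\gamma^J\|u-p\|^2\le-\frac2\tau\gamma^J\psi(u).
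$$

Since $\mu\tau=2(1-\gamma)$, this says that $\sum_{j=0}^J\omega_j\psi(z_j)\le0$. By convexity, $\psi(x)\le0$.

Step 3. We bound the residuals.

Fix $i$, and put $g=A_i^*E_ix$. For $j\ge1$, we have $\|x-z_j\|\le2R\le\min\{3R,\varepsilon_j\sqrt m/8\}$. So (2.2), applied to the output $z_j$ and the test point $x$, gives

$$
8\langle g,z_j-x\rangle+\|E_ix\|^2\le\varepsilon_j^2.
$$

For $j=0$, take $p\in\Omega\cap B$. By (1.3), $\langle g,p-x\rangle\le-\frac12\|E_ix\|^2$, and so

$$
8\langle g,u-x\rangle+\|E_ix\|^2\le8R\|E_ix\|-3\|E_ix\|^2\le6R^2.
$$

Average these inequalities with the weights $\omega_j$. The inner products cancel, leaving

$$
\|E_ix\|^2\le6\gamma^JR^2+\frac{2(1-\gamma)}{1-\sqrt\gamma}\,\varepsilon_0^2\le10\varepsilon_0^2\le\varepsilon^2.\qquad\square
$$

**Corollary 2.2** *Let $N$ and $M$ be maximal monotone, $A\ne0$ bounded and linear, and $S_1,S_2,\dots$ nonexpansive, with $\Omega_\infty\ne\emptyset$. Let $F$, $u$ and $\kappa$ be as in Theorem 2.3. Suppose that the solution $\widetilde x$ of (1.1) satisfies $\|\widetilde x-u\|\le R$. Fix $\theta>0$, and choose $\varepsilon_n\in(0,R]$ with $\varepsilon_n\to0$ and integers $m_n\ge(R/\varepsilon_n)^{8/3+\theta}$.*

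*Let $x^{(n)}$ be the output of Theorem 2.3 for the first $m_n$ constraints in (1.2) and tolerance $\varepsilon_n$. Computing it takes at most $C_\theta\kappa m_n(R/\varepsilon_n)^{2/3}$ expected evaluations. Almost surely, $\max_{i\le m_n}\|E_ix^{(n)}\|\le\varepsilon_n$ for all $n$, and $x^{(n)}\to\widetilde x$ strongly.*

*Proof* Only the convergence needs proof. The sequence lies in $B$, and $E_ix^{(n)}\to0$ for each $i$. If a subsequence converges weakly to $z$, then along it (1.3) gives

$$
\tfrac12\|E_ix^{(n)}-E_iz\|^2\le\langle A_i^*(E_ix^{(n)}-E_iz),x^{(n)}-z\rangle\to0.
$$

So every weak cluster point lies in $\Omega_\infty$. By (1.1), it follows that $\limsup_n\langle F\widetilde x,\widetilde x-x^{(n)}\rangle\le0$. Finally, (2.11) with $p=\widetilde x$ reads

$$
\frac\tau2\|x^{(n)}-\widetilde x\|^2\le\langle F\widetilde x,\widetilde x-x^{(n)}\rangle .\qquad\square
$$

*Remark 2.1* The lower bound uses only metric projections, while the upper bound allows arbitrary nonexpansive mappings. In the range of Corollary 2.1, giving up projections onto the individual constraint sets therefore costs at most a constant factor in the worst-case number of evaluations.

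The method does project onto $Z$ intersected with finitely many explicit half-spaces. When $Z$ is $H$ or a ball, this is a finite-dimensional convex program, whose arithmetic cost we do not count. We make no claim that the term $\sqrt m\,\rho^2$ or the factor $\kappa$ is optimal.
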